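\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumerate,float,fullpage,hyperref}

\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newtheorem{oracle}{Data Input}

\title{Coherent Alphatron: superpolynomial quantum advantage for learning two-layer networks from noisy quantum examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

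\begin{document}
\maketitle

\begin{abstract}
A central question of quantum learning theory is whether there is a large provable advantage for learning neural networks, and whether it survives noise. The Quantum Alphatron of Yang, Guo, Santha and Rebentrost gives a polynomial speedup for a noisy variant of two-layer networks with small weights. We show that a little coherence in the data makes two-layer networks with a monotone Lipschitz output unit learnable in quasi-polynomial time, whatever their hidden weights. The inputs come from an unknown mixed state on $n$ qubits, about which we assume two things: sums of single-qubit observables are subgaussian with variance proxy $V$, and each qubit retains coherence $\kappa$. This covers quantum examples for product distributions and for high-temperature Markov random fields of bounded degree, under dephasing of any constant strength below one. Networks of polynomial size are learned in time $n^{\mathcal O(V^2\kappa^{-2}\log n)}$, whereas the same task with classical examples contains learning parity with noise. The exponent is optimal in $V$, $\kappa$ and $n$ simultaneously, assuming the usual hardness of sparse noisy parities. The lower bound holds unconditionally for quantum statistical queries.
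\end{abstract}

\section{Introduction}

Neural networks are routinely trained on data for which no guarantee of success is known, and computational learning theory explains why guarantees are scarce. One hidden layer can compute a parity. Learning such networks from noisy labels is therefore at least as hard as learning parity with noise (LPN), for which the best known run time is $2^{\mathcal O(n/\log n)}$ \cite{BKW}. Provable algorithms avoid this obstacle by restricting the network. The \textsc{Alphatron} of Goel and Klivans \cite{GK} learns a layer of sigmoids followed by a monotone Lipschitz unit, under any distribution on the unit ball. It expands the hidden units in the multinomial kernel, at a cost that grows exponentially with the norm of the hidden weights. Other results assume Gaussian inputs and positive output weights \cite{DDWZ}.

Yang, Guo, Santha and Rebentrost \cite{YGSR} asked what a quantum computer adds. With quantum access to classical samples they obtain a polynomial speedup of the \textsc{Alphatron}, in a regime of large noise that excludes the usual sigmoid networks. Larger advantages are known when the examples themselves are superpositions. Such examples allow learning DNF formulas under uniform and product distributions \cite{BJ,KRS}, and depth-three Boolean circuits under the uniform distribution \cite{ADGO}. For neural networks, there is an exponential advantage over gradient methods for one periodic neuron under sufficiently flat distributions \cite{LGM}, and a polynomial advantage for one halfspace under the Gaussian distribution \cite{KNW}. These algorithms are designed for pure example states with particular amplitudes. Advantages that tolerate noise on every qubit have been found for parities \cite{CSS} and for specially designed tasks \cite{DPM}. With no assumption on the distribution, depth-two threshold circuits are cryptographically hard even from pure quantum examples \cite{AGS}. It remains to understand which property of quantum data is useful for general networks, and how much of it is needed.

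We answer this question for the networks of \cite{GK,YGSR} on Boolean inputs, with the bound on the hidden weights removed. We let the inputs come from any unknown mixed state that is subgaussian with variance proxy $V$ and has coherence $\kappa$ on each qubit. The state need not be a product state or close to a pure state, and the label may be classical. Our algorithm, the \textsc{Coherent\_Alphatron}, learns networks with polynomially bounded output weights and Lipschitz constant to inverse-polynomial error in time
\[
n^{\mathcal O(V^2\kappa^{-2}\log n)}.
\]
For example, the time is $n^{\mathcal O(\log n)}$ for uniform quantum examples in which the environment has measured each qubit with probability $0.99$. To our knowledge, no subexponential algorithm was known even in this case. The algorithm does not need to know the activation functions. Noise of mean square $\epsilon$ inside an $L$-Lipschitz output unit adds $L^2\epsilon$ to the error, compared with $\Ord{L\sqrt\epsilon}$ in \cite{GK,YGSR}. We also prove a matching lower bound, by a reduction from sparse noisy parities.

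The idea is to let the quantum data choose the kernel. A network is built from plane waves $e^{\ii\omega\cdot x}$, and a plane wave acts on the qubits as a product of rotations. It turns the mean of single-qubit measurement outcomes and preserves their concentration. If the error of the current hypothesis correlates with the wave, then the outcomes obtained from a suitably filtered example overlap with those of the rotated state. List-decodable mean estimation now locates $\omega$ up to Euclidean distance $\Ord{\sqrt{\log n}}$, for constant $V$ and $\kappa$. What is left is a wave of small frequency, which the multinomial kernel can represent.

Several ingredients come from earlier work. List-decodable mean estimation was developed in \cite{CSV,DKS,KSS}. We use the filtering of pairwise differences from \cite{DKKPP} and the theorem that subgaussian moments have sum-of-squares certificates \cite{DHPT}. The analogy between list decoding and finding a product state close to a given state is discussed in \cite{BBK}. Alternating a frequency search with boosting goes back to \cite{Jac,BJ}, and our outer loop is the calibrated boosting of \cite{GHKRW,GGKS}. What is new is the reduction from the frequency search on an unknown mixed source to list decoding, the resulting learning theorem, and the matching lower bound.

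Section~\ref{sec:prelim} defines the concept class and the data input. Section~\ref{sec:kernel} obtains the kernel from quantum examples. Section~\ref{sec:main} gives the main loop and the learning guarantee, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:discuss} compares the results with earlier ones, and Section~\ref{sec:app} applies them to two-layer networks.

\section{Preliminaries and learning model}\label{sec:prelim}

\subsection{Notations}
The input space is $\cX:=\{-1,1\}^n$ with $n\ge2$. The Pauli operators on qubit $j$ are $X_j,Y_j,Z_j$, with $Z_j\ket x=x_j\ket x$. For a function $w$ on $\cX$, $D_w$ is the diagonal operator with entries $w(x)$. For $\omega\in\R^n$ and $S\subseteq[n]$, put
\[
g_\omega(x):=e^{\ii\omega\cdot x},\qquad x^S:=\prod_{j\in S}x_j .
\]
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We identify $\mathbb C^n$ with $\R^{2n}$. The nearest point of $[0,1]$ to $t$ is $\clip(t)$.

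\subsection{Cost of arithmetic operations}
Run time counts examples, quantum gates and classical operations. As in \cite{YGSR}, we neglect rounding in real arithmetic, and we also treat single-qubit rotations as exact. The algorithms leave slack that is inverse polynomial in their run time, so finite precision does not affect the stated bounds.

\subsection{The learning model}
We work in the p-concept model \cite{KS}. An input $x$ has an unknown distribution $p$, and its label $y\in\{0,1\}$ satisfies $\E[y|x]=c(x)$. Expectations of functions on $\cX$ are taken over $p$. The error of a hypothesis $h:\cX\to[0,1]$ is $\varepsilon(h):=\E[(h-c)^2]$. We measure the size of a function by a variant of Barron's norm \cite{Bar} that does not charge for the frequencies,
\[
\|f\|_{\mathcal B}:=\inf\Big\{\sum_l|\beta_l| \;:\; f=\sum_l\beta_l\,g_{\omega_l}\text{ on }\cX,\ \beta_l\in\mathbb C,\ \omega_l\in\R^n\Big\}.
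\]

\begin{defn}[Concept class]\label{def:class}
Let $B,L>0$ and $\epsilon\ge0$. The concepts with parameters $(B,L,\epsilon)$ are the functions
\[
c(x)=u\big(f(x)+\xi(x)\big),
\]
where $u:\R\to[0,1]$ is non-decreasing and $L$-Lipschitz, and $f,\xi$ are real functions with $\|f\|_{\mathcal B}\le B$ and $\E[\xi^2]\le\epsilon$. None of $u,f,\xi$ is known to the learner.
\end{defn}

Every monomial $x^S$ is a plane wave up to a phase. By the Cauchy--Schwarz inequality, the class therefore contains the one in \cite{GK,YGSR}, restricted to the points $x/\sqrt n$, with the same $B$ and for every kernel degree. Section~\ref{sec:app} shows that it contains two-layer networks with arbitrary hidden weights.

\subsection{Quantum examples with noise}

\begin{defn}[Source]\label{def:source}
An $n$-qubit state $\rho$ is \emph{$V$-subgaussian} if, for all Hermitian $O_1,\dots,O_n$ with $O_j$ acting on qubit $j$,
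\[
\tr\big(\rho\, e^{\sum_jO_j}\big)\le\exp\Big(\sum_j\tr(\rho O_j)+V\sum_j\|O_j\|^2\Big).
\]
It is \emph{$\kappa$-coherent} if $|\tr(\rho(X_j+\ii Y_j))|\ge\kappa$ for all $j$. For $V\ge1$ and $\kappa\in(0,1]$, a \emph{$(V,\kappa)$-source} is a state with both properties. Its input distribution is $p(x):=\bra x\rho\ket x$.
\end{defn}

Likewise, a random vector $z$ is $V$-subgaussian if $\E\, e^{v\cdot(z-\E z)}\le e^{V\|v\|^2}$ for all $v$.

\begin{oracle}\label{input}
Let $\rho$ be an unknown $(V,\kappa)$-source, where $V$ and $\kappa$ are known. Let $\ell:\cX\to\{0,1\}$ be a random function with any fixed law such that $\E_\ell[\ell(x)]=c(x)$ for all $x$. An example is produced by drawing a fresh $\ell$, applying $\ket x\mapsto\ket x\ket{\ell(x)}$ to a fresh copy of $\rho$, and measuring the last qubit. The learner receives the label $y$ and the remaining $n$ qubits.
\end{oracle}

Measuring an example in the computational basis gives a classical sample $(x,y)$. If $c$ is Boolean and $\rho$ is the pure state $\ket{\sqrt p}:=\sum_x\sqrt{p(x)}\ket x$, we recover the quantum examples of \cite{BJ} with the label measured. Independent values $\ell(x)$ give the mixtures of superpositions of \cite{CHINS}.

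\emph{Dephasing of strength $\lambda$} measures each qubit in the computational basis with probability $\lambda$, without telling the learner. It commutes with the labelling, so a dephased example is an example from the dephased source. It multiplies $\kappa$ by $1-\lambda$. Its effect on $V$ is controlled by the following inequality, in which functions on a finite set count as diagonal matrices.

\begin{lemma}\label{lem:op}
Let $\Lambda$ be a positive unital linear map between matrix algebras, and let $O$ be Hermitian with $\|O\|\le t$. Then $\|\Lambda(O)\|\le t$ and $\Lambda(e^O)\preceq e^{3t^2}e^{\Lambda(O)}$.
\end{lemma}
\begin{proof}
The first claim follows from $-tI\preceq O\preceq tI$, and it gives $I\preceq e^te^{\Lambda(O)}$. If $t\ge1$, then $\Lambda(e^O)\preceq e^tI\preceq e^{2t}e^{\Lambda(O)}$. If $t\le1$, then $e^O\preceq I+O+t^2I$, so
$\Lambda(e^O)\preceq e^{\Lambda(O)}+t^2I\preceq(1+et^2)e^{\Lambda(O)}$.
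\end{proof}

The next lemma, proved in Appendix~\ref{app:sources}, shows the range of Definition~\ref{def:source}.

\begin{lemma}[Examples of sources]\label{lem:sources}
\leavevmode
\begin{enumerate}[(i)]
\item Product states are $\frac12$-subgaussian. After a depth-$D$ circuit of two-qubit gates they are $\frac12 4^D$-subgaussian.
\item Applying an arbitrary channel to each qubit increases $V$ by at most $3$.
\item Let $a$ be a $V$-subgaussian random string of signs. Replace each $a_j$ by an $r$-qubit state that depends only on $j$ and $a_j$. The average state is $r(V+3)$-subgaussian.
\item Let $p$ be a Markov random field on a graph of maximum degree $\Delta$, with all single-site conditional probabilities in $[\beta,1-\beta]$. Suppose that $\E\,e^{F-\E F}\le e^{A\sum_jt_j^2}$ whenever flipping $x_j$ changes $F$ by at most $t_j$, for each $j$. Then $\ket{\sqrt p}$ is $(\Delta+1)(\frac12+4A\Delta^2)$-subgaussian and $2\sqrt{\beta(1-\beta)}$-coherent.
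\end{enumerate}
\end{lemma}

The hypothesis in (iv) holds with constant $A$ when the row and column sums of the Dobrushin matrix are at most a constant below one \cite{Kul}. This includes high-temperature Ising models on any bounded-degree graph. Part (iii) with $r=1$ includes an arbitrary subgaussian distribution whose bits are each tilted slightly towards $\ket+$.

\section{Estimation of the kernel from quantum examples}\label{sec:kernel}

Fix a hypothesis $h:\cX\to[0,1]$, given by a circuit. Suppose that the residual $c-h$ correlates with some plane wave $g_\omega$. In this section we find a short list of features, one of which correlates with the residual.

\subsection{Measuring the residual}

\begin{algorithm}[H]
\caption{\textsc{Measure\_Residual}}\label{alg:measure}
\DontPrintSemicolon
\KwIn{One example with label $y$, and a circuit for $h$.}
Controlled on $x$, rotate an ancilla so that $\ket1$ has amplitude $|y-h(x)|$, and uncompute $h(x)$\;
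Measure the ancilla, and report failure if the outcome is $0$\;
\For{$j\gets1$ \KwTo $n$}{
With probability $1/2$ measure $X_j$, and let $z_j\in\{\pm1\}$ be the outcome\;
Otherwise measure $Y_j$, and let $z_j\in\{\pm\ii\}$ be $\ii$ times the outcome\;}
\KwOut{$z\in\{\pm1,\pm\ii\}^n$.}
\end{algorithm}

The loop implements the measurement with elements $P_z:=\bigotimes_jP_{z_j}$, where
\[
P_{z_j}:=\tfrac14\big(I+(\mathrm{Re}\,z_j)X+(\mathrm{Im}\,z_j)Y\big).
\]
Let $\nu_h(z)$ be the probability that Algorithm~\ref{alg:measure} outputs $z$. Because of failures, $\sum_z\nu_h(z)\le1$. We compare $\nu_h$ with the outcome distribution of the rotated source,
\[
Q_\omega(z):=\tr\big(P_z\,G_\omega\rho\,G_\omega^\dagger\big),\qquad G_\omega:=D_{g_\omega}=\bigotimes_je^{\ii\omega_jZ}.
\]

\begin{lemma}[Outcomes of the rotated source]\label{lem:ideal}
For every $\omega$, the distribution $Q_\omega$ is $(V+3)$-subgaussian. Its mean $\mu^\omega\in\mathbb C^n$ satisfies $\mu^\omega_j=e^{-2\ii\omega_j}\mu^0_j$ and $|\mu^0_j|\ge\kappa/2$.
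\end{lemma}
\begin{proof}
On one qubit, $\sum_z zP_z=\frac12(X+\ii Y)$ and $e^{-\ii\omega_jZ}(X+\ii Y)e^{\ii\omega_jZ}=e^{-2\ii\omega_j}(X+\ii Y)$. This gives the mean.

For a function $F$ on $\{\pm1,\pm\ii\}$, put $\Lambda_j(F):=\sum_zF(z)e^{-\ii\omega_jZ}P_ze^{\ii\omega_jZ}$. This map is positive and unital. Given $v\in\mathbb C^n$, let $F_j(z):=\mathrm{Re}(\bar v_jz)$, so that $|F_j|\le|v_j|$. Tensor products preserve the order of positive operators. Lemma~\ref{lem:op} and Definition~\ref{def:source} therefore give
\[
\E_{Q_\omega}e^{v\cdot z}=\tr\Big(\rho\bigotimes_j\Lambda_j(e^{F_j})\Big)\le e^{3\|v\|^2}\tr\big(\rho\,e^{\sum_j\Lambda_j(F_j)}\big)\le e^{v\cdot\mu^\omega+(V+3)\|v\|^2}.\qedhere
\]
\end{proof}

The next lemma is the key step. A correlation under $p$ involves only the diagonal of $\rho$, but it forces an overlap between outcome distributions in the complementary bases. There is no loss depending on the purity of $\rho$.

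\begin{lemma}[Correlation implies overlap]\label{lem:overlap}
Put $c_1:=c$ and $c_0:=1-c$. For all $\omega\in\R^n$ and $y\in\{0,1\}$,
\[
\sum_z\min\{\nu_h(z),Q_\omega(z)\}\ \ge\ \frac12\,\Big|\E\big[\,|y-h|\,c_y\,g_\omega\big]\Big|^2 .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the random projector onto the strings with $\ell(x)=y$, so that $\E_\ell\Pi=D_{c_y}$. The unnormalized state accompanying the label $y$ is
\[
\E_\ell[\Pi\rho\Pi]=D_{c_y}\rho D_{c_y}+\E_\ell\big[(\Pi-D_{c_y})\rho(\Pi-D_{c_y})\big]\succeq D_{c_y}\rho D_{c_y}.
\]
On success, the first two lines of Algorithm~\ref{alg:measure} apply $D_{|y-h|}$. With $w:=|y-h|c_y$ we obtain $\nu_h(z)\ge\tr(P_zD_w\rho D_w)$. Since $w$ is real and $\sum_zP_z=I$,
\[
|\E[wg_\omega]|=|\tr(D_w\rho G_\omega^\dagger)|\le\sum_z|\tr(P_zD_w\rho G_\omega^\dagger)|\le\sum_z\sqrt{\nu_h(z)Q_\omega(z)}.
\]
The last step is the Cauchy--Schwarz inequality for the matrices $P_z^{1/2}D_w\rho^{1/2}$ and $P_z^{1/2}G_\omega\rho^{1/2}$. Write each product $\nu_h(z)Q_\omega(z)$ as the minimum times the maximum. The maxima sum to at most $2$, so another application of Cauchy--Schwarz finishes the proof.
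\end{proof}

\subsection{Classical list decoding}

An overlap with a subgaussian distribution is enough to locate its mean. The following is a form of list-decodable mean estimation \cite{DKS,KSS,DKKPP,DHPT}. We prove it in Appendix~\ref{app:list}, since we need it for overlaps and for a growing moment order.

\begin{lemma}[List decoding]\label{lem:list}
There is an absolute constant $C_1\ge1$ with the following property. Suppose that an experiment outputs $z\in\{\pm1,\pm\ii\}^n$ with probability $\nu(z)$ and otherwise fails. Let $\alpha\in(0,1)$ and $V'\ge1$, and let $q$ be the least even integer with $2^q\ge n/\alpha$. There is a classical algorithm that uses $n^{\mathcal O(q)}$ trials and time and outputs a list of vectors, such that the following holds.

Fix any $V'$-subgaussian distribution $Q$ on $\{\pm1,\pm\ii\}^n$ with $\sum_z\min\{\nu(z),Q(z)\}\ge\alpha$. With probability at least $4/5$, the list contains a vector within distance $C_1\sqrt{V'q}$ of the mean of $Q$.
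\end{lemma}

\subsection{The modulated multinomial kernel}

\begin{defn}[Parameter definitions]\label{def:param}
Given $\tau\in(0,1/2]$, put $\alpha:=\tau^2/8$ and $V':=V+3$, and take $q$ from Lemma~\ref{lem:list}. Define
\[
\varrho:=\frac{2\pi C_1\sqrt{V'q}}{\kappa},\qquad d:=\Big\lceil 6V\varrho^2+\log_2\frac4\tau\Big\rceil\in\Ord{\frac{V^2}{\kappa^2}\log\frac n\tau}.
\]
\end{defn}

Note that $q\le d$ and $1/\tau\le n^d$.

\begin{algorithm}[H]
\caption{\textsc{Find\_Features}}\label{alg:features}
\DontPrintSemicolon
\KwIn{Data Input~\ref{input}, a circuit for $h$, accuracy $\tau$, failure probability $\delta$.}
$\mathcal M\gets$ the union of $\lceil\log_2(2/\delta)\rceil$ independent lists from Lemma~\ref{lem:list} for $\nu_h$\;
$\mathcal M^0\gets$ the same for $\nu_{1/2}$, that is, for the constant hypothesis $1/2$\;
$\mathcal F\gets\emptyset$\;
\For{$(\hat\mu,\hat\mu^0)\in\mathcal M\times\mathcal M^0$}{
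$\hat\omega_j\gets\frac12(\arg\hat\mu^0_j-\arg\hat\mu_j)$ for all $j$, where $\arg0:=0$\;
Add $\pm\cos(\hat\omega\cdot x)x^S$ and $\pm\sin(\hat\omega\cdot x)x^S$ to $\mathcal F$, for all $|S|<d$\;}
\KwOut{$\mathcal F$.}
\end{algorithm}

Up to scaling, these are the features of the kernel $\sum_{\hat\omega}\cos(\hat\omega\cdot(x-x'))\sum_{l<d}(x\cdot x'/n)^l$. The multinomial kernel of the \textsc{Alphatron} corresponds to the single frequency $\hat\omega=0$.

\begin{theorem}[Guarantee for \textsc{Find\_Features}]\label{thm:features}
If $h$ has a circuit of size $s$, Algorithm~\ref{alg:features} runs in time $s\,n^{\mathcal O(d)}\log^2(2/\delta)$ and outputs $n^{\mathcal O(d)}\log^2(2/\delta)$ features. If $|\E[(c-h)g_\omega]|\ge\tau$ for some $\omega\in\R^n$, then with probability at least $1-\delta$ some $\phi\in\mathcal F$ satisfies
\[
\E[(c-h)\phi]\ge\tfrac14\tau(4n)^{-d}.
\]
\end{theorem}
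\begin{proof}
The resource bounds follow from Lemma~\ref{lem:list} and $q\le d$. Fix $\omega$ as in the statement.

We first locate the two means. Since $c-h=(1-h)c_1-hc_0$, some $y$ has $|\E[|y-h|c_yg_\omega]|\ge\tau/2$. By Lemma~\ref{lem:overlap}, $\nu_h$ and $Q_\omega$ have overlap at least $\alpha$. Also, some $y$ has $\E[c_y/2]\ge1/4\ge\tau/2$, so $\nu_{1/2}$ and $Q_0$ have overlap at least $\alpha$. By Lemmas~\ref{lem:ideal} and~\ref{lem:list}, with probability at least $1-\delta$ there are $\hat\mu\in\mathcal M$ and $\hat\mu^0\in\mathcal M^0$ within distance $C_1\sqrt{V'q}$ of $\mu^\omega$ and $\mu^0$, respectively. Consider the corresponding $\hat\omega$.

Next we bound the error of $\hat\omega$. For complex $a\ne0$ and $b$, the angle $\vartheta\in[0,\pi]$ between their arguments is at most $\pi|a-b|/|a|$. Indeed, $|a-b|\ge|a|\sin\vartheta$ if $\vartheta\le\pi/2$, and $|a-b|\ge|a|$ otherwise. Let $\eta_j\in[-\pi/2,\pi/2]$ be congruent to $\omega_j-\hat\omega_j$ modulo $\pi$. Lemma~\ref{lem:ideal} gives $\arg\mu^0_j-\arg\mu_j^\omega\equiv2\omega_j$ modulo $2\pi$, and hence
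\[
|\eta_j|\le\frac\pi\kappa\big(|\hat\mu_j-\mu^\omega_j|+|\hat\mu^0_j-\mu^0_j|\big).
\]
Thus $\|\eta\|\le\varrho$. Put $t(x):=\eta\cdot(x-\E x)$. On $\cX$, the wave $g_\omega$ equals $g_{\hat\omega}e^{\ii t}$ up to a constant phase.

Finally we expand $e^{\ii t}$. Let $H:=\sum_{l<d}(\ii t)^l/l!$. Definition~\ref{def:source} with $O_j=\pm2\eta_jZ_j$ gives
\[
\E|e^{\ii t}-H|\le\E\frac{|t|^d}{d!}\le2^{-d}\,\E\,e^{2|t|}\le2^{1-d}e^{4V\varrho^2}\le\frac\tau2 .
\]
Since $|c-h|\le1$, we obtain $|\E[(c-h)g_{\hat\omega}H]|\ge\tau/2$. The absolute values of the coefficients of $t$ sum to at most $\pi n$. Hence $H$ is a combination of monomials $x^S$ with $|S|<d$ whose coefficients sum in absolute value to at most $\sum_{l<d}(\pi n)^l/l!\le(4n)^d$. One of these monomials satisfies $|\E[(c-h)g_{\hat\omega}x^S]|\ge\frac12\tau(4n)^{-d}$. Take the real or the imaginary part, with the appropriate sign.
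\end{proof}

\section{Coherent Alphatron}\label{sec:main}

The main loop recomputes the features in every iteration. It also tests the level sets of the current hypothesis, which removes the need to know $u$. Let $\gamma$ be the largest power of two with $\gamma\le\frac1{16}\tau(4n)^{-d}$, and let $T:=\gamma^{-2}$.

\begin{algorithm}[H]
\caption{\textsc{Coherent\_Alphatron}}\label{alg:main}
\DontPrintSemicolon
\KwIn{Data Input~\ref{input}, accuracy $\tau\in(0,1/2]$, failure probability $\delta$.}
$h^0\gets1/2$\;
\For{$t\gets0$ \KwTo $T-1$}{
$\mathcal F\gets\textsc{Find\_Features}(h^t,\tau,\delta/(2T))$\;
Round the values of each feature to $\gamma\mathbb Z\cap[-1,1]$, with error at most $\gamma$\;
Add $\pm\one[h^t\ge s]$ to $\mathcal F$, for all $s\in\gamma^2\mathbb Z\cap[0,1]$\;
From fresh classical samples, estimate $\E[(y-h^t(x))\phi(x)]$ to accuracy $\gamma$ for all $\phi\in\mathcal F$, with total failure probability $\delta/(2T)$\;
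\lIf{all estimates are below $2\gamma$}{\Return $h^t$}
$h^{t+1}\gets\clip(h^t+\gamma\phi)$, where $\phi$ has the largest estimate\;}
\Return $h^T$\;
\end{algorithm}

We first describe the output for arbitrary labels.

\begin{theorem}[Run time and output]\label{thm:audit}
Let $c:\cX\to[0,1]$ be arbitrary. Algorithm~\ref{alg:main} runs in time $n^{\mathcal O(d)}\log^{\mathcal O(1)}(2/\delta)$. With probability at least $1-\delta$, it outputs a classical circuit for a hypothesis $h$ such that
\begin{equation}\label{eq:audit}
|\E[(c-h)g_\omega]|\le\tau\quad\text{for all }\omega\in\R^n,\qquad\big|\E[(c-h)\one[h\ge s]]\big|\le\tau\quad\text{for all }s\in\R .
\end{equation}
\end{theorem}
\begin{proof}
We have $T\le n^{\mathcal O(d)}$, and each $h^t$ has a circuit of size $T\poly(n,d)$. By Hoeffding's inequality, each iteration needs $\Ord{\gamma^{-2}\log(|\mathcal F|T/\delta)}$ classical samples. Together with Theorem~\ref{thm:features}, this gives the run time.

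With probability at least $1-\delta$, all calls to Algorithm~\ref{alg:features} and all estimates succeed. Assume that they do. In an update, the chosen feature has $\E[(c-h^t)\phi]\ge\gamma$ and $|\phi|\le1$. Clipping does not increase the distance to $c$, so
\[
\varepsilon(h^{t+1})\le\varepsilon(h^t)-2\gamma\,\E[(c-h^t)\phi]+\gamma^2\le\varepsilon(h^t)-\gamma^2 .
\]
As $\varepsilon(h^0)\le1/4$, the algorithm returns from within the loop. At that point every $\phi\in\mathcal F$ has correlation below $3\gamma\le\tau$ with the residual. The values of $h^t$ lie in $\gamma^2\mathbb Z\cap[0,1]$, which gives the second part of (\ref{eq:audit}). If the first part failed, Theorem~\ref{thm:features} would provide a feature with correlation at least $4\gamma$. After rounding, its correlation would still be at least $3\gamma$, a contradiction.
\end{proof}

\begin{theorem}[Learning guarantee of \textsc{Coherent\_Alphatron}]\label{thm:main}
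Let $c$ be a concept with parameters $(B,L,\epsilon)$, given via Data Input~\ref{input}. Let $\epsilon_0,\delta\in(0,1)$ and $\tau:=\epsilon_0/(8(1+LB))$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} outputs $h$ with
\[
\varepsilon(h)\le L^2\epsilon+\epsilon_0 .
\]
Its run time is
\[
n^{\mathcal O\left(V^2\kappa^{-2}\log(n(1+LB)/\epsilon_0)\right)}\,\log^{\mathcal O(1)}(2/\delta).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:audit}, it suffices to derive the error bound from (\ref{eq:audit}).

We first make the output unit surjective. Note that $|f|\le B$. Let $\tilde u$ equal $u$ on $[-B,B]$, continue it with slope $L$ on both sides until it reaches $0$ and $1$, and keep it constant afterwards. Then $\tilde u$ is non-decreasing and $L$-Lipschitz, and it maps $[-B',B']$ onto $[0,1]$, where $B':=B+1/L$. We have $\tilde u\ge u$ to the right of $B$ and $\tilde u\le u$ to the left of $-B$. Hence $c$ lies between $\tilde u(f)$ and $\tilde u(f+\xi)$ at every point. By continuity, $c=\tilde u(f+\tilde\xi)$ for some $\tilde\xi$ with $|\tilde\xi|\le|\xi|$.

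For $s\in[0,1]$, let $v(s)$ be the least $t\in[-B',B']$ with $\tilde u(t)=s$. Then $h=\tilde u(v(h))$. Monotonicity and the Lipschitz condition give, pointwise,
\begin{equation}\label{eq:mono}
(c-h)^2\le L\,(c-h)\big(f+\tilde\xi-v(h)\big).
\end{equation}
We bound the expectations of the three terms. The first part of (\ref{eq:audit}) gives $|\E[(c-h)f]|\le B\tau$. The Cauchy--Schwarz inequality gives $|\E[(c-h)\tilde\xi]|\le\sqrt{\epsilon\,\varepsilon(h)}$. If $s_0<s_1<\cdots$ are the values of $h$, then
\[
v(h)=v(s_0)\one[h\ge s_0]+\sum_{l\ge1}\big(v(s_l)-v(s_{l-1})\big)\one[h\ge s_l].
\]
Since $v$ is non-decreasing, these coefficients sum in absolute value to at most $3B'$. Thus $|\E[(c-h)v(h)]|\le3B'\tau$. Taking expectations in (\ref{eq:mono}),
\[
\varepsilon(h)\le4LB'\tau+L\sqrt{\epsilon\,\varepsilon(h)}\le\frac{\epsilon_0}2+\frac{L^2\epsilon}2+\frac{\varepsilon(h)}2.\qedhere
\]
\end{proof}

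\section{Optimality of the run time}\label{sec:lower}

We now show that each factor in the exponent is needed.

\begin{defn}[Sparse noisy parity]
For $S\subseteq[N]$, let $\mathcal D_S$ be the distribution on $a\in\{-1,1\}^{N+1}$ with density $1+\frac12a_{N+1}a^S$ relative to the uniform distribution. The problem $\mathrm{SNP}(N,k)$ is to distinguish independent samples of $\mathcal D_S$, for an unknown $S$ of size $k$, from uniform samples.
\end{defn}

This is a parity of $k$ variables with noise rate $1/4$. The best known algorithms take time $N^{\Omega(k)}$ for $k\le\sqrt N$, see \cite{Val}. The hardness assumption is that quantum algorithms with constant advantage also need this time. For an unconditional statement we use quantum statistical queries \cite{AGY}. Such a query names an observable of norm at most one and returns its expectation on an example, up to a given tolerance.

\begin{theorem}[Lower bound]\label{thm:lower}
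Let $r$ be a positive multiple of $4$, let $V:=4r$, and let $\kappa\in(0,1/4]$. Let $N$ be sufficiently large, with $r/\kappa\le N^{1/5}$. Put
\[
n:=rN^4(N+1),\qquad k:=\Big\lfloor\frac{r^2\ln N}{640\,\kappa^2}\Big\rfloor-1 .
\]
Consider a learner that achieves $\varepsilon(h)\le0.01$ with probability at least $0.9$, for every $(V,\kappa)$-source on $n$ qubits and every concept with parameters $(1,2N,0)$.
\begin{enumerate}[(i)]
\item If learning and evaluating $h$ take time $T\le2^N$, then $\mathrm{SNP}(N,k)$ can be solved with advantage $1/4$ in quantum time $T\poly(n)$.
\item If the learner uses only $T$ quantum statistical queries of tolerance $1/T$, then $T\ge N^{\Omega(k)}$.
\end{enumerate}
Here $k\le\sqrt N$ and $N^k=n^{\Theta(V^2\kappa^{-2}\log n)}$.
\end{theorem}
\begin{proof}
The last sentence follows from $r/\kappa\le N^{1/5}$ and $N^5\le n\le N^6$. Note also that $k\to\infty$ with $N$. In the spirit of \cite{KV}, we encrypt the label in the input and let the concept decrypt it. The decryption will be so reliable that labelling hardly disturbs the state.

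\textbf{The source.} Put $M:=N^4$ and $\theta:=4\kappa^2\le1/4$. On a block of $r$ qubits, let $w(x)$ count the entries equal to $-1$, and let $\ket{e_w}$ be the uniform superposition of the strings with count $w$. Define
\[
\ket{\varphi_{+1}}:=\sqrt{1-\theta}\,\ket{e_{r/4}}+\sqrt\theta\,\ket{e_{r/4+1}},\qquad
\ket{\varphi_{-1}}:=\sqrt{1-\theta}\,\ket{e_{r/2}}+\sqrt\theta\,\ket{e_{r/2+1}} .
\]
We have $\bra{e_{w+1}}X_j\ket{e_w}=\sqrt{(w+1)(r-w)}/r\ge\sqrt3/4$ for $w\in\{r/4,r/2\}$. In both states, every $X_j$ thus has expectation at least $2\sqrt{\theta(1-\theta)}\cdot\sqrt3/4\ge\kappa$.

Fix sets $S_1,\dots,S_M\subseteq[N]$ of size $k$. A \emph{simulated example} is generated as follows. Draw a uniform label $y$ and independent strings $a^i\sim\mathcal D_{S_i}$. Multiply the last entry of each string by $2y-1$. Then replace each of the $M(N+1)$ entries by a block, in state $\ket{\varphi_{+1}}$ or $\ket{\varphi_{-1}}$ according to its value. Let $\rho$ be the average state of these $n$ qubits. It is $\kappa$-coherent.

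Given $y$, the modified strings are independent and have mean zero. With $\bar S_i:=S_i\cup\{N+1\}$, each satisfies
\[
\E\big[e^{v\cdot a^i}\,\big|\,y\big]=\prod_j\cosh v_j\,\Big(1\pm\frac12\prod_{j\in\bar S_i}\tanh v_j\Big)\le e^{\|v\|^2/2}\Big(1+\frac{\|v\|^2}4\Big)\le e^{\|v\|^2},
\]
because $|\bar S_i|\ge2$. Their concatenation is therefore $1$-subgaussian. By Lemma~\ref{lem:sources}(iii), $\rho$ is a $(V,\kappa)$-source.

\textbf{The concept.} On one block, the function $\exp(4\pi\ii(w(x)-r/4)/r)$ is a plane wave up to a phase. Its mean in $\ket{\varphi_{\pm1}}$ is $\pm\lambda$, where $\lambda:=1-\theta+\theta e^{4\pi\ii/r}$. Using $1-t\ge e^{-2t}$ for $0\le t\le3/4$, we find
\[
|\lambda|^2=1-4\theta(1-\theta)\sin^2(2\pi/r)\ge e^{-128\pi^2\kappa^2/r^2},\qquad\text{so}\qquad|\lambda|^{k+1}\ge1/N .
\]
Let $W_i$ be the product of these waves over the blocks of string $i$ indexed by $\bar S_i$. Define
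\[
f:=\frac1M\sum_{i=1}^M\mathrm{Re}\Big[\big(\bar\lambda/|\lambda|\big)^{k+1}W_i\Big],\qquad c:=\clip\big(\tfrac12+2Nf\big).
\]
This concept has parameters $(1,2N,0)$. Fix any labelling law for it. Measure a simulated example in the computational basis. Given $y$, the $M$ terms of $f$ are independent, lie in $[-1,1]$, and have mean $(2y-1)|\lambda|^{k+1}/2$. Hoeffding's inequality gives
\begin{equation}\label{eq:decrypt}
\Pr[c(x)\ne y]\le\Pr\Big[(2y-1)f(x)<\frac1{4N}\Big]\le e^{-N^2/32}.
\end{equation}

Now fix $y$, the strings and $\ell$. Let $\ket\psi$ be the resulting pure input state, and let $\pi_\psi$ be the probability that $\ell(x)\ne y$ when $\ket\psi$ is measured. Labelling $\ket\psi$ with $\ell$ produces a state whose inner product with $\ket\psi\ket y$ is $1-\pi_\psi$. Their trace distance is at most $\sqrt{2\pi_\psi}$. By (\ref{eq:decrypt}) and concavity, a true example and a simulated example are within trace distance $\sqrt2\,e^{-N^2/64}$.

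\textbf{Proof of (i).} Build simulated examples from the given samples and run the learner for at most $T$ steps. Measure one more simulated example to obtain $(x,y)$, and accept with probability $1-|h(x)-y|$. Use the value $1/2$ for $h(x)$ if no valid value is produced in time. If the samples are uniform, then $y$ is independent of $x$ and $h$, and we accept with probability $1/2$. If they come from $\mathcal D_S$, we are in the construction above with all $S_i=S$. The simulation error is at most $2^N\sqrt2\,e^{-N^2/64}=o(1)$. A successful hypothesis has $\E|h(x)-y|\le0.1+o(1)$ by (\ref{eq:decrypt}). We then accept with probability at least $0.81-o(1)$.

\textbf{Proof of (ii).} Choose the $S_i$ independently and uniformly among the $K:=\binom Nk\ge N^{k/2}$ possibilities. The label and the modified strings have joint density $\prod_i(1+\frac12\chi_{i,S_i})$, where $\chi_{i,S}:=(2y-1)a^i_{N+1}(a^i)^S$. The conditional expectation of a fixed observable on a simulated example is a function $F(y,a^1,\dots,a^M)\in[-1,1]$. Call its uniform average the null value.

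For nonempty $J\subseteq[M]$ and $S_J:=(S_i)_{i\in J}$, the products $\prod_{i\in J}\chi_{i,S_i}$ are distinct characters. Let $\hat F(J,S_J)$ be the corresponding Fourier coefficients. By Cauchy--Schwarz and Parseval, the absolute deviation from the null value, averaged over the sets, is at most
\[
\sum_{J\ne\emptyset}\sum_{S_J}(2K)^{-|J|}|\hat F(J,S_J)|\le\Big[\Big(1+\frac1{4K}\Big)^M-1\Big]^{1/2}\le\sqrt{M/K}.
\]
For true examples the bound is $\beta:=\sqrt{M/K}+2\sqrt2\,e^{-N^2/64}=N^{-\Omega(k)}$.

Run the learner with the null values as answers. Its queries and its output are then independent of the sets. By Markov's inequality, all answers are valid except with probability $T^2\beta$. The observable $|h(x)-y|$ has null value $1/2$, while its value for a successful hypothesis is at most $0.2$. So this run succeeds with probability at most $4\beta$. Hence $0.9\le(T^2+4)\beta$.
\end{proof}

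Each term of $f$ depends only on the sum of $r(k+1)$ input bits. The hard concepts are therefore two-layer networks with at most $n$ threshold units and bounded output weights.

\section{Discussion}\label{sec:discuss}

Under the assumption on sparse noisy parities, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the complexity of the learning problem up to a constant factor in the exponent, throughout the range of Theorem~\ref{thm:lower}. The relevant quantity is the ratio $V/\kappa$. Learning takes quasi-polynomial time when this ratio is polylogarithmic, and stretched-exponential time once it reaches a power of $n$. In particular, neither concentration nor coherence can be dropped. Table~\ref{tab} compares the result with earlier algorithms.

\begin{table}[H]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Concepts & Data & Run time\\
\hline\hline
\cite{GK} & sigmoid networks, small weights & classical, any distribution & polynomial\\
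\hline
\cite{YGSR} & the same, with large noise $\xi$ & classical, quantum access & polynomial speedup\\
\hline
\cite{BJ,KRS} & DNF formulas & pure, product distributions & polynomial\\
\hline
\cite{LGM} & one periodic neuron & pure, flat distributions & polynomial\\
\hline
This work & networks, any hidden weights & any $(V,\kappa)$-source & $n^{\Theta(V^2\kappa^{-2}\log n)}$\\
\hline
\end{tabular}
\caption{Learning shallow networks. In the last row, the output weights, the Lipschitz constant and the inverse accuracy are polynomially bounded, and the lower bound is conditional.}\label{tab}
\end{table}

Only a small fraction of the examples has to be coherent. Suppose that $\rho\succeq\lambda\rho'$, where $\rho'$ is a $(V,\kappa)$-source with the same diagonal as $\rho$. Then $\nu_h$ is at least $\lambda$ times its value for $\rho'$. The upper bound holds with $\alpha$ replaced by $\lambda\alpha$, which adds $\log(1/\lambda)$ to the logarithm in the exponent.

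The result has some limits. As in \cite{BJ,LGM}, the advantage is one of quantum examples over classical random examples. It is not a speedup on classical data, and it does not subsume the distribution-free guarantees of \cite{GK,YGSR}. Single-qubit noise of any kind is allowed before the labelling, provided that some coherence remains, but afterwards we allow only dephasing. Bit flips after the labelling cannot be tolerated, since under uniform examples they make the full parity and its negation exponentially hard to distinguish. For non-Boolean $c$, Data Input~\ref{input} does not include the pure state with amplitudes $\sqrt{p(x)c_y(x)}$. Finally, the hard sources are correlated, and we leave open whether dephased uniform examples admit polynomial time.

\section{Applications for learning two-layer neural networks}\label{sec:app}

We consider the erroneous networks of \cite{YGSR}, with general activations and without a bound on the hidden weights.

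\begin{defn}[Two-layer networks]\label{def:nn}
A two-layer network with $k$ units and noise level $\epsilon$ is a function
\[
\mathcal N(x)=u\Big(\sum_{i=1}^kb_i\,\sigma_i(a_i\cdot x)+\xi(x)\Big).
\]
Here $a_i\in\R^n$ and $b\in\R^k$ are arbitrary, each $\sigma_i:\R\to[0,1]$ is monotone, $u:\R\to[0,1]$ is non-decreasing and $L$-Lipschitz, and $\E[\xi^2]\le\epsilon$.
\end{defn}

Biases are absorbed in the $\sigma_i$, which may be discontinuous. A ReLU is covered after dividing by its maximum on $\cX$, which moves that factor into $b_i$. Real inputs in fixed-point notation can be treated as bit strings, since $a_i\cdot x$ is affine in the binary digits of the inputs.

\begin{lemma}\label{lem:barron}
For every $a\in\R^n$ and every monotone $\sigma:\R\to[0,1]$, the function $x\mapsto\sigma(a\cdot x)$ has $\|\cdot\|_{\mathcal B}\in\Ord{n\log n}$.
\end{lemma}
\begin{proof}
On $\cX$, the function is a convex combination of indicators of halfspaces, so it suffices to treat one halfspace. Every halfspace on $\cX$ has a representation $\one[w\cdot x\ge t]$ with integer weights and $\|w\|_1\le W$, for an integer $W\in2^{\mathcal O(n\log n)}$ \cite{Mur}. It is then the indicator of an interval in $\mathbb Z_{2W+1}$, evaluated at $w\cdot x$. The Fourier coefficients of an interval have absolute value at most $1$ at frequency $0$, and at most $1/(2|l|)$ at frequencies $0<|l|\le W$. These bounds sum to at most $2+\ln W$, and each character of $\mathbb Z_{2W+1}$ gives a plane wave in $x$.
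\end{proof}

\begin{theorem}[Learning two-layer networks]\label{thm:nn}
Let $c=\mathcal N$ be as in Definition~\ref{def:nn}, given via Data Input~\ref{input}, with known bounds on $L$ and $\|b\|_1$. With probability at least $0.99$, the \textsc{Coherent\_Alphatron} achieves $\varepsilon(h)\le L^2\epsilon+\epsilon_0$ in time
\[
n^{\mathcal O\left(V^2\kappa^{-2}\log(n(1+L\|b\|_1)/\epsilon_0)\right)} .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:barron}, Theorem~\ref{thm:main} applies with $B\in\Ord{\|b\|_1n\log n}$.
\end{proof}

\begin{corollary}[Classification]
For constant $V$ and $\kappa$, the following tasks take time $n^{\mathcal O(\log(n/\epsilon_0))}$.
\begin{enumerate}[(i)]
\item Learning, to classification error $\epsilon_0$, depth-two threshold circuits of polynomial size with polynomially bounded integer weights at the top gate. This includes intersections of polynomially many halfspaces.
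\item For arbitrary labels, finding a classifier whose error exceeds that of the best halfspace by at most $\epsilon_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases, output $\phi^*:=\one[h\ge1/2]$. For (i), the top gate agrees on integers with a $1$-Lipschitz ramp, and $\phi^*$ errs with probability at most $4\varepsilon(h)$. For (ii), a classifier $\phi$ has error $\E[c]+\E[\phi(1-2c)]$. By Theorem~\ref{thm:audit} and Lemma~\ref{lem:barron}, replacing $c$ by $h$ in the second term changes it by $\Ord{\tau n\log n}$, both for halfspaces and for $\phi^*$. Since $\phi^*$ minimizes $\E[\phi(1-2h)]$, it suffices to take $\tau$ of order $\epsilon_0/(n\log n)$.
\end{proof}

We finish by comparing quantum and classical examples on the same task.

\begin{theorem}[Quantum advantage under dephasing]
Fix any $\lambda<1$. Consider networks with noise level $0$ and $L\|b\|_1\le n$, under the uniform distribution. They can be learned to error $0.01$ in time $n^{\mathcal O(\log n)}$ from examples of the source $\ket+^{\otimes n}$ with dephasing of strength $\lambda$.

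For $\lambda=1$ the examples are classical. A classical or quantum learner with run time $T$ then decides LPN with noise rate $1/4$ in time $T\poly(n)$. A statistical query learner needs $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$.
\end{theorem}
\begin{proof}
The dephased source is a product state with $\kappa=1-\lambda$, so Theorem~\ref{thm:nn} gives the first claim. For the others, $x^S$ is a combination of at most $n+1$ threshold functions of $\sum_{j\in S}x_j$, with coefficients of absolute value at most $2$. Hence $c=\frac12+\frac14x^S$ is a network with $L=1/4$ and $L\|b\|_1\le n$, and its classical examples are LPN samples. If $\varepsilon(h)\le0.01$, then $\E[(h(x)-y)^2]\le\frac3{16}+0.01$. For uniformly random labels this quantity is at least $1/4$, so fresh samples distinguish the two cases. Moreover, thresholding $h$ at $1/2$ predicts $x^S$ with error at most $0.16$. The statistical query lower bound for parities \cite{BFJ} therefore applies.
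\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:sources}}\label{app:sources}

Write $t_j:=\|O_j\|$. The $O_j$ commute, so they have a joint outcome distribution. H\"older's inequality then gives a colouring rule: if the qubits split into $\chi$ classes and the marginal on each class is $V$-subgaussian, then the state is $\chi V$-subgaussian.

(i) For a product state, apply Hoeffding's lemma to each qubit. After a depth-$D$ circuit, the backward light cone of an output meets those of fewer than $4^D$ other outputs. The outputs thus split into $4^D$ classes with disjoint light cones within each class. Each class has a product marginal, and the colouring rule applies.

(ii) Let $\Lambda_j$ be the adjoint of the channel on qubit $j$. By Lemma~\ref{lem:op},
\[
\tr\Big(\rho\bigotimes_j\Lambda_j(e^{O_j})\Big)\le e^{3\sum_jt_j^2}\tr\big(\rho\,e^{\sum_j\Lambda_j(O_j)}\big),
\]
and $\|\Lambda_j(O_j)\|\le t_j$. Now apply Definition~\ref{def:source} to $\rho$.

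(iii) Let $\tilde O_l$ be the sum of the observables in block $l$. Then $\sum_l\|\tilde O_l\|^2\le r\sum_jt_j^2$. Let $\Lambda_l$ send an operator on the block to its expectation, viewed as a function of $a_l\in\{-1,1\}$. This map is positive and unital, and $\Lambda_l(\tilde O_l)$ is affine in $a_l$ with slope at most $\|\tilde O_l\|$ in absolute value. Conclude as in (ii), using that $a$ is $V$-subgaussian.

(iv) Let $I$ be an independent set of the graph. By the Markov property,
\[
\ket{\sqrt p}=\sum_{x_{I^c}}\sqrt{p(x_{I^c})}\,\ket{x_{I^c}}\bigotimes_{j\in I}\ket{\varphi_j(x)},
\]
where $\ket{\varphi_j(x)}$ encodes the conditional law of $x_j$ and depends only on the neighbours of $j$. Put $F(x):=\sum_{j\in I}\bra{\varphi_j(x)}O_j\ket{\varphi_j(x)}$. Hoeffding's lemma gives
\[
\bra{\sqrt p}e^{\sum_{j\in I}O_j}\ket{\sqrt p}\le e^{\frac12\sum_{j\in I}t_j^2}\,\E\,e^F,\qquad\E F=\sum_{j\in I}\bra{\sqrt p}O_j\ket{\sqrt p}.
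\]
Flipping $x_l$ changes $F$ by at most $2\sum_{j\in I,\,j\sim l}t_j$. The squares of these bounds sum to at most $4\Delta^2\sum_{j\in I}t_j^2$. So the marginal on $I$ is $(\frac12+4A\Delta^2)$-subgaussian, and the colouring rule applies with $\chi=\Delta+1$. Finally, taking $I=\{j\}$ shows that $\bra{\sqrt p}X_j\ket{\sqrt p}\ge2\sqrt{\beta(1-\beta)}$. \qed

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}

We use the main theorem of Diakonikolas, Hopkins, Pensia and Tiegel.

\begin{fact}[Certifiability of subgaussian moments \cite{DHPT}]\label{fact:sos}
There is an absolute constant $C_0\ge1$ such that, for every $V'$-subgaussian distribution $Q$ with mean $\mu$ and every even $q$, the polynomial
\[
v\mapsto(C_0\sqrt{V'q})^q\,\|v\|^q-\E_Q\big[(v\cdot(z-\mu))^q\big]
\]
is a sum of squares of polynomials.
\end{fact}

Put $R:=C_0\sqrt{V'q}$, $\Theta:=64(2R)^q/\alpha^2$ and $m:=40(4n)^q$. Let $\mathcal P$ be the set of linear functionals $\mathcal L$ on degree-$q$ forms in $v\in\R^{2n}$ that are non-negative on squares and satisfy $\mathcal L(\|v\|^q)=1$. Evaluation at a unit vector belongs to $\mathcal P$. Define the score
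\[
s_{\mathcal L}(z):=\mathcal L\big((v\cdot z)^q\big)=\langle\mathcal L(v^{\otimes q}),z^{\otimes q}\rangle\ge0 .
\]
We need three properties. First, $\mathcal L(v^{\otimes q})$, arranged as a square matrix, is positive semidefinite with trace one, so its Frobenius norm is at most one. Second, $\E_Q\,s_{\mathcal L}(z-\mu)\le R^q$ by Fact~\ref{fact:sos}. Third, the binary form $2^{q-1}(s^q+t^q)-(s-t)^q$ is non-negative and hence a sum of squares, so
\begin{equation}\label{eq:triangle}
s_{\mathcal L}(z-z')\le2^{q-1}\big(s_{\mathcal L}(z-\mu)+s_{\mathcal L}(z'-\mu)\big).
\end{equation}

\paragraph{The algorithm.}
Run the experiment $m$ times. Below, $a$ and $b$ range over the successful trials, with outcomes $z_a$ and $z_b$. Start with weights $w_{ab}=1$. By solving a semidefinite program of size $n^{\mathcal O(q)}$ approximately, either find $\mathcal L\in\mathcal P$ with
\[
\sum_{a,b}w_{ab}\,s_{\mathcal L}(z_a-z_b)\ge\Theta m^2,
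\]
or conclude that this sum is at most $2\Theta m^2$ for all $\mathcal L\in\mathcal P$.

In the first case, multiply each $w_{ab}$ by $1-s_{\mathcal L}(z_a-z_b)/s_{\max}$ and repeat, where $s_{\max}$ is the largest score of a pair with positive weight. Each step sets a new weight to zero, so there are at most $m^2$ steps. In the second case, output
\[
\hat\mu_a:=\frac1{W_a}\sum_bw_{ab}z_b\qquad\text{for every $a$ with }W_a:=\sum_bw_{ab}>0 .
\]
The total time is $n^{\mathcal O(q)}$.

\paragraph{The inliers.}
For the analysis, mark a trial with outcome $z$ as an inlier with probability $\min\{\nu(z),Q(z)\}/\nu(z)$, independently of the other trials. Let $I$ be the set of inliers. Its expected size is at least $\alpha m\ge40$. By Chebyshev's inequality, $|I|\ge\alpha m/2$ except with probability $1/10$.

Since $\|z-\mu\|\le2\sqrt n$, the tensor $\frac1m\sum_{a\in I}(z_a-\mu)^{\otimes q}$ has mean squared Frobenius deviation at most $(4n)^q/m=1/40$. It is therefore within distance $1$ of its expectation, except with probability $1/40$. Assume both events. Scores are non-negative and $\min\{\nu,Q\}\le Q$, so for all $\mathcal L\in\mathcal P$,
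\begin{equation}\label{eq:inlier}
\sum_{a\in I}s_{\mathcal L}(z_a-\mu)\le(R^q+1)m\le2R^qm .
\end{equation}

\paragraph{The filter keeps most inlier pairs.}
By (\ref{eq:triangle}) and (\ref{eq:inlier}),
\[
\sum_{a,b\in I}s_{\mathcal L}(z_a-z_b)\le2(2R)^qm^2=\frac{\alpha^2}{32}\Theta m^2 .
\]
In each step, the weight removed from $I\times I$ is thus at most $\alpha^2/32$ times the total weight removed. Altogether, $I\times I$ loses at most $\alpha^2m^2/32\le|I|^2/8$. At least three quarters of the $a\in I$ therefore end with
\begin{equation}\label{eq:row}
W_a\ge|I|/2\ge\alpha m/4 .
\end{equation}

\paragraph{One output is accurate.}
Put $\pi_b:=\frac1m\sum_{a\in I}w_{ab}$. Split $z_b-\mu$ as $(z_b-z_a)+(z_a-\mu)$. For every unit vector $v$, the stopping condition and (\ref{eq:inlier}) give
\begin{equation}\label{eq:pi}
\sum_b\pi_b\,(v\cdot(z_b-\mu))^q\le\frac{2^{q-1}}m\big(2\Theta m^2+2R^qm^2\big)\le2^{q+1}\Theta m .
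\end{equation}
Call $b$ light if $\pi_b<\theta:=\alpha^2/(64\sqrt n)$, and heavy otherwise. The total weight from $I$ to light indices is at most $\theta m^2$. By Markov's inequality, at least three quarters of the $a\in I$ have light weight at most $4\theta m^2/|I|\le8\theta m/\alpha$. Fix $a\in I$ with this property and with (\ref{eq:row}).

The light indices carry at most a fraction $32\theta/\alpha^2=1/(2\sqrt n)$ of $W_a$, so they contribute at most $1$ to $\|\hat\mu_a-\mu\|$. For heavy indices we have $w_{ab}\le1\le\pi_b/\theta$. By H\"older's inequality, (\ref{eq:row}) and (\ref{eq:pi}), their contribution in any unit direction $v$ is at most
\[
\Big(\frac1{W_a}\sum_{b\text{ heavy}}w_{ab}\,(v\cdot(z_b-\mu))^q\Big)^{1/q}\le\Big(\frac{2^{q+3}\Theta}{\alpha\theta}\Big)^{1/q}=4R\,\Big(\frac{2^{15}\sqrt n}{\alpha^5}\Big)^{1/q}\le2^{15}R .
\]
The last step uses $q\ge2$ and $2^q\ge n/\alpha$. Hence $\|\hat\mu_a-\mu\|\le2^{16}R$, which proves the lemma with $C_1=2^{16}C_0$. \qed

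\end{document}
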